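# A TOPOLOGICAL CHARACTERIZATION OF NON-PLANAR BILINEAR GAMES WITHOUT DOMINATED STRATEGIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The theory of zero-sum games rests on the following result.

THEOREM A (v. Neumann [12]). *If $X$ and $Y$ are simplexes and $a\colon X\times Y\to\mathbf R$ is affine in each variable, then*

$$(*)\qquad \sup_{x\in X}\inf_{y\in Y}a(x,y)=\inf_{y\in Y}\sup_{x\in X}a(x,y).$$

Wu [16] discovered that $(*)$ can be derived from connectedness, without any linear structure. Through the work of Tuy [15] and Stachó [14] his idea took the following form (see 2.2 for the terminology).

THEOREM B (Kindler–Trost [9; Corollary 5.2]). *Let $X$ and $Y$ be interval spaces, $X$ compact. Let $a$ be quasiconcave and upper semicontinuous in $x$, and quasiconvex and lower semicontinuous in $y$. Then $(*)$ holds, and the supremum on the left is attained.*

Further generalizations are due to König [11], Simons [13] and Greco–Horvath [7], among others. All of them remove linearity from the hypotheses. We study the converse question: how far from v. Neumann's setting can a game be if it has the connectedness properties of that setting?

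If only level sets are considered, it can be very far. By [9; Corollary 5.4], every game with a saddle point falls under a minimax theorem for interval spaces, in suitable topologies. But in a bilinear game the set of those $x$ against which $y$ does better than $y'$ is connected too. We show that these additional sets change the picture completely.

Let $X$ and $Y$ be compact spaces, not both homeomorphic to subsets of the plane, and let $a$ be separately continuous. Assume that no strategy weakly dominates another one. Suppose that, for both players,

* every set of strategies defined by finitely many strict or non-strict inequalities between payoffs and constants is connected, and
* there are no plateaus, that is, a payoff function never agrees on a nonvoid open set with a different payoff function or constant.

Our main result, Theorem 6.1, states that *$X$ and $Y$ are then homeomorphic to compact convex sets, and that both players rank their strategies according to one payoff function which is affine in each variable.* The two conditions are also necessary, and the new payoff is unique up to origin and unit. Thus mixed strategies and expected payoffs can be recovered from order and connectedness. If finitely many strategies supply all best replies, we obtain the mixed extension of a matrix game (Corollary 6.2).

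The theorem fails in the plane. It also fails if only level sets are used, if only non-strict inequalities are used, or if plateaus are allowed (Examples 6.4–6.7).

The closest earlier results known to us are of two kinds. Fishburn [5], Kindler [8] and Gilboa–Schmeidler [6] derive expected utility in games from rankings, but they start from sets of probability measures, so the convex structure is given. Kolmogoroff [10] and Cantwell–Kay [2] derive coordinates, but they start from lines satisfying geometric axioms such as that of Pasch. We assume neither mixtures nor lines, and our spaces need not be locally connected or finite-dimensional.

The idea of obtaining a numerical scale from connectedness is familiar from Debreu [4], and the third dimension plays the role here that it plays in Desargues' theorem. Our main tools are Theorem B and Aczél's theorem on the associativity equation.

## 2. Preliminaries

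**2.1. Games.** A *game* is a triplet $\Gamma=(X,Y,a)$, where $X$ and $Y$ are nonvoid compact spaces and the *payoff* $a\colon X\times Y\to\mathbf R$ is separately continuous. We mostly write $xy$ for $a(x,y)$.

Let $\mathscr F(X)$ consist of the functions $a(\cdot,y)$, $y\in Y$, and the constant functions. A *cell* in $X$ is the solution set of a finite system of inequalities $f(x)\le g(x)$ or $f(x)<g(x)$ with $f,g\in\mathscr F(X)$. In particular, $X$ is a cell. We define $\mathscr F(Y)$ and cells in $Y$ in the same way. Our conditions are the following.

(U) $a(x,\cdot)\le a(x',\cdot)$ implies $x=x'$, and $a(\cdot,y)\le a(\cdot,y')$ implies $y=y'$.

(C) Every nonvoid cell in $X$ or in $Y$ is connected.

(P) Two different members of $\mathscr F(X)$, or of $\mathscr F(Y)$, never agree on a nonvoid open set.

Under (U), the map $x\mapsto a(x,\cdot)$ embeds $X$ in the product space $\mathbf R^Y$, and similarly for $Y$. In particular, both spaces are Hausdorff.

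A payoff $b$ is *equivalent* to $a$ if for all $x,x',y,y'$

$$a(x,y)\le a(x',y)\iff b(x,y)\le b(x',y),$$
$$a(x,y)\le a(x,y')\iff b(x,y)\le b(x,y').$$

We call $b$ *bilinear* if the sets $\{b(x,\cdot)\colon x\in X\}\subset\mathbf R^Y$ and $\{b(\cdot,y)\colon y\in Y\}\subset\mathbf R^X$ are convex. Under (U), this identifies $X$ and $Y$ with compact convex sets on which $b$ is affine in each variable. A game is *planar* if both $X$ and $Y$ are homeomorphic to subsets of $\mathbf R^2$.

REMARK 2.1. a) The conjunction of (U), (C) and (P) is preserved if we replace $a$ by $-a$, exchange the variables, or pass to an equivalent payoff. For the last assertion note that $X$ is connected, so every proper nonvoid level set can be described by comparing $xy$ with some $x_0y$. Hence equivalent payoffs have the same cells.

b) A bilinear payoff with (U) satisfies (C) and (P). Indeed, its cells are convex, and an affine function on a convex set is determined by its values on a nonvoid relatively open subset.

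**2.2. Interval spaces.** In an *interval space* every pair $s,t$ of points is assigned a connected set $\langle s,t\rangle$ containing them. A subset is *convex* if it contains the interval of any two of its points. A function is *quasiconcave* (*quasiconvex*) if its upper (lower) level sets are convex.

Let $\Gamma$ satisfy (U) and (C). For a nonvoid finite set $A\subset X$ let $\langle A\rangle$ be the intersection of all sets $\{f\le g\}$, $f,g\in\mathscr F(X)$, which contain $A$. As a directed intersection of continua it is a continuum. The sets $\langle x,x'\rangle$ turn $X$ into an interval space in which every $\langle A\rangle$ is convex. For $z\in\langle x,x'\rangle$ we have

(I1) $zy$ lies between $xy$ and $x'y$;

(I2) $xy\le xy'$ and $x'y\le x'y'$ imply $zy\le zy'$.

We treat $Y$ likewise. Equivalent payoffs have the same intervals. By (I1), Theorem B applies to both $a$ and $-a$. This gives the following.

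(M) *Let $K\subset X$ and $L\subset Y$ be nonvoid and convex, $K$ compact. If for every $y\in L$ there is an $x\in K$ with $xy\ge0$, then one $x\in K$ has this property for all $y\in L$. The same holds for $\le$.*

**2.3. Associative operations.** We shall apply the next result twice.

THEOREM C (Aczél [1; §6.2], see also [3]). *Let $*$ be a continuous associative operation on a nondegenerate real interval, strictly increasing in each variable. Then there is a continuous strictly increasing real function $\varphi$ with $\varphi(s*t)=\varphi(s)+\varphi(t)$.*

## 3. Sign patterns

In Sections 3–5 the game $\Gamma$ satisfies (U), (C) and (P). Every statement has a counterpart with the players exchanged.

LEMMA 3.1. *Each player has a strategy with constant payoff.*

PROOF. Theorem B, applied to $\pm a$ and to both orders of the variables, yields numbers $v_\pm$ and strategies $x_\pm,y_\pm$ with

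$$a(x_+,\cdot)\ge v_+\ge a(\cdot,y_+),\qquad a(x_-,\cdot)\le v_-\le a(\cdot,y_-).$$

If $v_+\ge v_-$, then (U) gives $x_+=x_-$ and $v_+=v_-$. If $v_+\le v_-$, it gives $y_+=y_-$ and $v_+=v_-$. So $v_+=v_-$ in any case, and both conclusions hold. ∎

We denote both strategies by $o$ and subtract the common constant, so that $oy=xo=0$. If $x\ne o$, then $a(x,\cdot)$ takes both signs by (U), and its zero set is nowhere dense by (P).

LEMMA 3.2. *If no $y$ satisfies $xy>0>x'y$, then $x\in\langle o,x'\rangle$ or $x'\in\langle o,x\rangle$.*

PROOF. Otherwise the connected set

$$K=(\{x\}\times\langle o,x'\rangle)\cup(\langle o,x\rangle\times\{x'\})$$

misses the diagonal. For $(z,z')\in K$ the cell $\{y\colon zy>z'y\}$ is nonvoid by (U). It is covered by the open sets $\{y\colon zy>0\}$ and $\{y\colon z'y<0\}$, which are disjoint by (I1) and the hypothesis. By (C) it meets exactly one of them.

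Each of the two possibilities defines an open subset of $K$. The first occurs at $(x,o)$ and the second at $(o,x')$. This contradicts the connectedness of $K$. ∎

Strategies $x,x'\neq o$ are called *parallel* if $\operatorname{sign}xy=\operatorname{sign}x'y$ for all $y$.

LEMMA 3.3. *Let $x,x'\ne o$.*

a) *For $z\in\langle o,x\rangle\setminus\{o\}$ we have $zy=m(xy)$, where $m$ is continuous and strictly increasing on the range of $a(x,\cdot)$, and $m(0)=0$.*

b) *If no $y$ satisfies $xy>0>x'y$, then $x$ and $x'$ are parallel and order $Y$ in the same way.*

c) *If $x,x'$ are parallel and $xy=x'y\ne0$ for some $y$, then $x=x'$. Hence, whenever $xy\ne0$, the map $z\mapsto zy$ is a homeomorphism of $\langle o,x\rangle$ onto the segment from $0$ to $xy$.*

PROOF. a) By (I2) there is a nondecreasing $m$ with $zy=m(xy)$. If $m$ were constant on a nondegenerate interval, then $a(z,\cdot)$ would be constant on a nonvoid open set, and (P) would give $z=o$. The map $m$ is continuous because its domain and range are intervals.

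b) Combine a) with Lemma 3.2.

c) By Lemma 3.2 we may assume $a(x',\cdot)=m\circ a(x,\cdot)$. For $w\in\langle o,y\rangle$ we have $xw=x'w$ by (I2), and $xw$ runs through the segment from $0$ to $xy$. So $m$ is the identity on this segment, and (P) gives $x=x'$. ∎

We call the maps $m$ in a) the *shrinking maps* of $x$.

LEMMA 3.4. *If $x_1y,\dots,x_ky$ are all nonzero, then there is a $y'$ with $\operatorname{sign}x_iy'=-\operatorname{sign}x_iy$ for all $i$.*

PROOF. Put $A=\{x_i\colon x_iy>0\}$ and $B=\{x_i\colon x_iy<0\}$, and suppose that there is no such $y'$.

If $B=\emptyset$, then (M) yields an $x\in\langle A\rangle$ with $a(x,\cdot)\ge0$. Thus $x=o$, although $xy>0$. The case $A=\emptyset$ is symmetric.

Now let both sets be nonvoid. The convex set $L=\{w\colon x'w>0\text{ for all }x'\in B\}$ is nonvoid by the case just treated. By (M) there is an $x\in\langle A\rangle$ with $xw\ge0$ on $L$. Since $xy>0$, the convex set $L'=\{w\colon xw<0\}$ is nonvoid. It misses $L$, so (M) yields an $x'\in\langle B\rangle$ with $x'w\le0$ on $L'$. Thus no $w$ satisfies $x'w>0>xw$, while $xy>0>x'y$. This contradicts Lemma 3.3 b). ∎

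We call $x_1,\dots,x_k$ *independent* if the vectors $(x_1y,\dots,x_ky)$, $y\in Y$, meet all $2^k$ open orthants. Strategies $x,x'\ne o$ are *opposite* if $xy\cdot x'y\le0$ for all $y$.

LEMMA 3.5. a) *If $x_1,\dots,x_k$ are independent, then these vectors fill a neighbourhood of $0$ in $\mathbf R^k$.*

b) *Any $x,x'\ne o$ are parallel, opposite or independent. Two strategies opposite to $x$ are parallel. So the strategies other than $o$ which are not independent of $x$ form at most two parallel classes.*

c) *If $\Gamma$ is not planar and $x\ne o$, then the strategies independent of $x$ form a dense open set.*

PROOF. a) Choose $\varepsilon>0$ such that every orthant contains one of the vectors with all $|x_iy|>\varepsilon$, and let $t\in[-\varepsilon,\varepsilon]^k$. We claim that for $0\le j\le k$ and all signs $\sigma_i$ the system

$$x_iy=t_i\quad(i\le j),\qquad \sigma_i\cdot x_iy>\varepsilon\quad(i>j)$$

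is solvable. This is clear for $j=0$. To pass from $j$ to $j+1$, omit the condition with index $j+1$. On the resulting cell $x_{j+1}y$ takes values above $\varepsilon$ and below $-\varepsilon$, hence also the value $t_{j+1}$.

b) By Lemma 3.4, a pair which is not independent lacks both patterns $(+,-)$, $(-,+)$ or both patterns $(+,+)$, $(-,-)$. It is parallel in the first case and opposite in the second. If $x'$ and $x''$ are opposite to $x$, then $a(x,\cdot)$ vanishes on the open set $\{y\colon x'y>0>x''y\}$. This set is therefore void, and Lemma 3.3 b) applies.

c) Suppose that $X$ has no independent pair. Then it has at most two parallel classes, opposite to each other. By Lemma 3.3 c), a $y$ which gives nonzero payoffs on these classes embeds $X$ in $\mathbf R$. An independent pair in $Y$ would produce four parallel classes in $X$. So $Y$ has none and embeds in $\mathbf R$ as well, contrary to our assumption.

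Thus both spaces have independent pairs and at least four parallel classes. By b), every $x\ne o$ belongs to an independent pair. By a), there is then a $y\ne o$ with $xy=0$. So each parallel class, together with $o$, lies in a nowhere dense zero set, and density follows from b). Openness is clear. ∎

From now until the end of Section 5, $\Gamma$ is not planar.

## 4. Multiples of strategies

We first show that, near the payoff $0$, all strategies shrink in the same way.

LEMMA 4.1. *Let $x,x'$ be independent. Let $J$ be a compact interval with $0$ in its interior such that $J\times J$ lies in the interior of $\{(xy,x'y)\colon y\in Y\}$. Then the shrinking maps of $x$ and those of $x'$ have the same restrictions to $J$.*

PROOF. Let $m$ and $m'$ be the shrinking maps belonging to $z\in\langle o,x\rangle$ and $z'\in\langle o,x'\rangle$.

1. The inequality $m>m'$ cannot hold at two points $s,t\in J$ of opposite signs. Otherwise the cell

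$$\{y\colon xy<x'y,\ zy>z'y\}$$

contains points with $(xy,x'y)=(s,s+\delta)$ and $(t,t+\delta)$ for small $\delta>0$. By (C) it contains a point with $xy=0$. There $x'y>0$, so $z'y>0=zy$, which is impossible.

2. Let $m(s)=m'(s)$ for some $s\in J\setminus\{0\}$, and let $t\in J$ have the opposite sign. Suppose that $m(t)\ne m'(t)$, say $m(t)>m'(t)$. If $s>0$, move $z'$ slightly towards $o$; if $s<0$, move $z$ slightly towards $o$. By Lemma 3.3 c) we get $m>m'$ at both $s$ and $t$, contrary to 1. So $m=m'$ on one half of $J$. Repeating the argument gives $m=m'$ on the other half.

3. By Lemma 3.3 c), for each $m$ there is an $m'$ with $m(s)=m'(s)$, and conversely. ∎

PROPOSITION 4.2. *After passing to an equivalent payoff, we can write $\langle o,x\rangle=\{\lambda x\colon0\le\lambda\le1\}$ and $\langle o,y\rangle=\{\mu y\colon0\le\mu\le1\}$ in such a way that*

$$(\lambda x)y=\lambda\cdot xy,\qquad x(\mu y)=n_\mu(xy).$$

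*Here $n_\mu(t)=\mu t$ for $t\ge0$ and $n_\mu(t)=\mu^\kappa t$ for $t<0$, with a constant $\kappa>0$.*

PROOF. 1. Fix $x,x'$ and $J=[-\varepsilon,\varepsilon]$ as in Lemma 4.1, and let $S$ be the common family of restrictions. Its members map $J$ into $J$. We claim that $S$ is closed under composition.

Let $m,m'\in S$, where $m$ belongs to $z\in\langle o,x\rangle$. Lemma 4.1 applies to the pair $z,x'$ and the interval $m(J)$. Hence $m'$ agrees on $m(J)$ with a shrinking map of $z$. Since $\langle o,z\rangle\subset\langle o,x\rangle$, we obtain $m'\circ m\in S$.

For $\beta\in(0,\varepsilon]$ let $m^\beta$ be the member of $S$ with $m^\beta(\varepsilon)=\beta$, and put $\beta*\gamma=m^\beta(\gamma)$. Then $m^\beta\circ m^\gamma=m^{\beta*\gamma}$, so $*$ is associative with unit $\varepsilon$. By Lemma 3.3 it is continuous and strictly increasing in each variable, hence jointly continuous.

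The function $\varphi$ of Theorem C maps $(0,\varepsilon]$ onto $(-\infty,0]$. Using $\lambda=e^{\varphi(\beta)}$ as parameter, we have $S=\{m_\lambda\colon0<\lambda\le1\}$ with $m_\lambda\circ m_{\lambda'}=m_{\lambda\lambda'}$. The formulas $h(m_\lambda(\pm\varepsilon))=\pm\lambda$ and $h(0)=0$ define an increasing homeomorphism $h\colon J\to[-1,1]$ with $h\circ m_\lambda=\lambda h$. Extend $h$ to a homeomorphism of $\mathbf R$, and replace $a$ by $h\circ a$.

2. By Lemma 3.5 c), any two strategies other than $o$ are independent of a common third one. Two applications of Lemma 4.1 therefore give, for every $x\ne o$, a number $\delta_x>0$ and a continuous parametrization $\lambda\mapsto\lambda x$ of $\langle o,x\rangle$ such that

$$(\lambda x)y=\lambda\cdot xy\qquad(0\le\lambda\le1,\ |xy|\le\delta_x).$$

By Lemma 3.3 c), $\lambda'(\lambda x)=(\lambda'\lambda)x$.

The same construction for Player 2 gives an increasing homeomorphism $k$ of $\mathbf R$ with $k(0)=0$, and parametrizations $\mu\mapsto\mu y$ with $\mu'(\mu y)=(\mu'\mu)y$ and

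$$x(\mu y)=n_\mu(xy)\qquad(0\le\mu\le1,\ |xy|\le\delta_y).$$

Here, for the moment, $n_\mu(t)=k^{-1}(\mu k(t))$. Consequently, for $x,y\ne o$ there are $\lambda_0,\mu_0>0$ such that

$$(1)\qquad(\lambda x)(\mu y)=\lambda\cdot x(\mu y)=n_\mu\big((\lambda x)y\big)\qquad(\lambda\le\lambda_0,\ \mu\le\mu_0).$$

3. Take $x,y$ with $xy>0$, and put $t_0=(\lambda_0x)(\mu_0y)>0$. Computing $(\lambda\lambda_0x)(\mu\mu_0y)$ from (1) in two ways, we find

$$n_\mu(\lambda t_0)=\lambda n_\mu(t_0)\qquad(0<\lambda,\mu\le1).$$

So $n_\mu$ is linear on $[0,t_0]$. Its slope is multiplicative and strictly increasing in $\mu$, hence a positive power of $\mu$. The same holds on the negative side.

After renaming the parameter, $n_\mu$ has the asserted form on a fixed neighbourhood of $0$. We now define $n_\mu$ by that formula on all of $\mathbf R$ and for all $\mu\ge0$. Then (1) remains true with smaller $\lambda_0,\mu_0$.

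4. For small $\lambda,\mu>0$, formula (1) says that

$$\lambda^{-1}\cdot(\lambda x)y=n_\mu^{-1}\big(x(\mu y)\big).$$

So both sides equal a number $b(x,y)$ which depends neither on $\lambda$ nor on $\mu$. Put $b(o,y)=b(x,o)=0$.

By Lemma 3.3 a), the left side shows that $b(x,\cdot)$ orders $Y$ as $a(x,\cdot)$ does. The right side shows the same for $b(\cdot,y)$ and $a(\cdot,y)$. Moreover, $b(\lambda x,y)=\lambda b(x,y)$ and $b(x,\mu y)=n_\mu(b(x,y))$.

It follows that the range of $b(x,\cdot)$ is an interval. Being a strictly increasing function of $a(x,\cdot)$, it is therefore continuous. The same holds for $b(\cdot,y)$, and $b$ is the required payoff. ∎

## 5. Sums of strategies

We use the payoff of Proposition 4.2 and adjoin arbitrary positive multiples. Let $V$ be the set of functions $\lambda a(x,\cdot)$ and $W$ the set of functions $n_\mu\circ a(\cdot,y)$, where $\lambda,\mu>0$. We write them as $\lambda x$ and $\mu y$. The formula $(\lambda x)(\mu y)=\lambda n_\mu(xy)$ extends the payoff unambiguously to $V\times W$.

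Finitely many elements of $V$ (of $W$) can be moved into $X$ (into $Y$) by a common factor. This preserves signs and ties, and we do it without comment when intervals are needed. Parallel elements are multiples of each other.

The substitution $t\mapsto-|t|^{1/\kappa}$ for negative payoffs exchanges the forms of the two scalings. Hence the following lemmas also hold with the players exchanged.

Let $u_1,\dots,u_k\in V$ be independent. By Lemma 3.5 a) and homogeneity, $w\mapsto(u_1w,\dots,u_kw)$ maps $W$ onto $\mathbf R^k$. In particular, there is a *dual* family $w_1,\dots,w_k$, with $u_iw_j=\delta_{ij}$.

We say that $v\in V$ is a *function of* $u_1,\dots,u_k$ if $vw=M(u_1w,\dots,u_kw)$ for all $w\in W$, with some $M\colon\mathbf R^k\to\mathbf R$. In this case

$$(2)\qquad M(n_\mu t_1,\dots,n_\mu t_k)=n_\mu M(t_1,\dots,t_k).$$

Since $Y$ is compact, $M$ is continuous on the image of $Y$. By (2) it is continuous everywhere. Furthermore, (2) and (P) give:

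(3) *If two such maps $M$ agree on a nonvoid open subset of $\mathbf R^k$, then they belong to the same $v$.*

LEMMA 5.1. *Let $x,x'\in X$ be independent and $z\in\langle x,x'\rangle\setminus\{x,x'\}$. Then $z$ is a function of $x,x'$ which is strictly increasing in both variables.*

PROOF. By (I2), $z$ is a nondecreasing function $M$ of $x,x'$. By (I1), $M(1,1)=1$, so $z\ne o$. Suppose that $M(p,q)=M(p,q')=r$ with $q<q'$. It suffices to show that $z$ is parallel to $x$, for then $M(1,1)=1$ gives $z=x$.

Let $p\ne0$. The points $(n_\mu p,n_\mu s)$ with $\mu>0$ and $q<s<q'$ form an open set, and $M$ takes the value $n_\mu r$ at such a point. If $r=0$, then $z=o$ by (3). If $rp<0$, then $M$ is strictly decreasing in the first variable on this set. Both are impossible. So $r/p>0$, and (3) gives $z=(r/p)x$.

Let $p=0$. By (2), $M(0,\cdot)$ is either zero or injective on each half-axis. So it vanishes on one of them. If it vanishes on the positive half-axis, then $M(s,t)\le0$ whenever $s\le0$. If it vanishes on the negative one, then $M(s,t)\ge0$ whenever $s\ge0$. In both cases $z$ is parallel to $x$ by Lemma 3.3 b).

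The first variable is treated in the same way. ∎

LEMMA 5.2. *For independent $u,u'\in V$ there is an element $u+u'\in V$ which is a function $M_{u,u'}$ of $u,u'$, strictly increasing in both variables, with*

$$M_{u,u'}(s,0)=M_{u,u'}(0,s)=s\qquad(s\ge0).$$

PROOF. Choose $\lambda>0$ with $\lambda u,\lambda u'\in X$, and let $w,w'$ be dual to $u,u'$. The difference $zw-zw'$ has opposite signs at the ends of $\langle\lambda u,\lambda u'\rangle$. So $zw=zw'=c$ at some other point $z$ of this interval. By Lemma 5.1 we have $c>0$, and $c^{-1}z$ has the required properties by (2). ∎

At this stage $u+u'$ is only a notation; it need not be the pointwise sum. Note that a pair $w,w'$ dual to $u,u'$ is independent. Indeed, $w$ and $w'$ are not parallel, and they are not opposite because $u+u'$ is positive at both.

LEMMA 5.3. *Let $u_1,\dots,u_k$ be independent, with a dual family $w_1,\dots,w_k$. If $v,v'$ are functions of $u_1,\dots,u_k$ and $vw_j=v'w_j>0$ for all $j$, then $v=v'$.*

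PROOF. Let $p_1,\dots,p_k>0$. We construct $\omega_j\in W$ with

$$u_i\omega_j=p_i\ \ (i\le j),\qquad u_i\omega_j=0\ \ (i>j),\qquad v\omega_j=v'\omega_j>0.$$

Put $\omega_1=p_1w_1$. The elements $\omega_j$ and $p_{j+1}w_{j+1}$ are not parallel, and $v$ is positive at both. So they are independent, and we may take their sum as $\omega_{j+1}$. Thus the maps belonging to $v$ and $v'$ agree on the positive orthant, and (3) applies. ∎

In particular, the sum in Lemma 5.2 is unique, and

$$(4)\qquad u+u'=u'+u,\qquad\lambda(u+u')=\lambda u+\lambda u'.$$

The next lemma is the place where planar games have to be excluded.

LEMMA 5.4. *If $u,u'$ are independent, then $u,u',x$ are independent for all $x$ in a dense open subset of $X$.*

PROOF. 1. We show that $uy=u'y=0$ for some $y\ne o$. Suppose not.

Let $\omega_1,\omega_2\in W$ give the same pair $(u\omega_i,u'\omega_i)$ of positive payoffs. After rescaling $u$ we may assume $u\omega_i=u'\omega_i$. Choose $\omega_0$ with $u\omega_0=u'\omega_0<0$. On $\langle\omega_i,\omega_0\rangle$ the payoffs of $u$ and $u'$ agree and change sign. So this interval contains $o$, and $\omega_i$ is opposite to $\omega_0$ by (I1). Hence $\omega_1$ and $\omega_2$ are parallel, and therefore equal.

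Let $w,w'$ be dual to $u,u'$. It follows that every $\omega$ with $u\omega=p>0$ and $u'\omega=q>0$ equals $pw+qw'$. So two elements of $X$ with the same payoffs at $w$ and $w'$ agree on the open set $\{y\colon uy>0,\ u'y>0\}$. By (P) they coincide. Thus $x\mapsto(xw,xw')$ embeds $X$ in $\mathbf R^2$.

In particular, $xw=xw'=0$ only for $x=o$. The same argument with the players exchanged now embeds $Y$ in $\mathbf R^2$, a contradiction.

2. With $y$ as in 1, consider the dense open set of all $x$ with $xy\ne0$, and fix such an $x$. Prescribe nonzero signs for $uy'$ and $u'y'$. By Lemma 3.5 c) they are realized by some $y'$ independent of $y$.

Take $\eta\in\langle y,y'\rangle\setminus\{y,y'\}$ so close to $y$ that $x\eta$ has the sign of $xy$. By Lemma 5.1 for Player 2, $u\eta$ and $u'\eta$ have the prescribed signs. So $u,u',x$ realize four sign patterns, and Lemma 3.4 supplies the other four. ∎

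PROPOSITION 5.5. *The map $M_{u,u'}$ is the same for all independent pairs $u,u'$.*

PROOF. 1. Let $u,u',v$ be independent. We show that $M_{u,u'}=M_{u,v}$. This means that $u+u'$ and $u+v$ have the same payoffs on

$$T=\{w\in W\colon u'w=vw\}.$$

Choose $w_1,w_2$ at which $(u,u',v)$ has the payoffs $(1,0,0)$ and $(0,1,1)$. Both sums have payoff $1$ at $w_1$ and at $w_2$. Hence they agree at $\omega=pw_1+qw_2$ for $p,q>0$, where $(u,u',v)$ has the payoffs $(p,q,q)$. So $M_{u,u'}=M_{u,v}$ on the positive quadrant.

Now let $w\in T\setminus\{o\}$. Different ratios $p/q$ give non-parallel elements $\omega$, so by Lemma 3.5 b) we can choose $\omega$ independent of $w$. Take $\eta\in\langle\omega,w\rangle\setminus\{\omega,w\}$ so close to $\omega$ that $u\eta>0$ and $u'\eta>0$. Then $\eta\in T$ by (I2), and the two sums agree at $\omega$ and at $\eta$.

By Lemma 5.1, the payoff at $\eta$ is a strictly increasing function of the payoffs at $\omega$ and $w$. Therefore the two sums agree at $w$.

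2. By (4), the first member of a pair can be exchanged in the same way. Let $u,u'$ and $v,v'$ be independent pairs. By Lemma 5.4, choose $\xi$ such that $(u,u',\xi)$ and $(v,v',\xi)$ are independent. Then choose $\xi'$ such that $(u,\xi,\xi')$ and $(v,\xi,\xi')$ are independent. We obtain

$$M_{u,u'}=M_{u,\xi}=M_{\xi',\xi}=M_{v,\xi}=M_{v,v'}.\qquad∎$$

## 6. Bilinear games

We can now prove the characterization announced in the introduction.

THEOREM 6.1. *Let $X$ and $Y$ be nonvoid compact spaces, not both homeomorphic to subsets of the plane. Let $a\colon X\times Y\to\mathbf R$ be separately continuous and satisfy* (U). *Then the following are equivalent.*

(i) *Conditions* (C) *and* (P) *hold.*

(ii) *$a$ is equivalent to a bilinear payoff $b$.*

*In this case $b$ is unique up to a transformation $b\mapsto\alpha b+\beta$ with $\alpha>0$. In particular, the convex structures on $X$ and $Y$ are unique.*

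PROOF. (ii)⇒(i) follows from Remark 2.1. Assume (i), and use the notation of Section 5.

1. Write $p\oplus q$ for the common map of Proposition 5.5. It is continuous and strictly increasing in each variable, and $0\oplus0=0$.

Let $u_1,u_2,u_3$ be independent. Then the pairs $(u_1+u_2,u_3)$ and $(u_1,u_2+u_3)$ are independent. Both $(u_1+u_2)+u_3$ and $u_1+(u_2+u_3)$ have payoff $1$ at each member of a dual family. By Lemma 5.3 they are equal. Hence $\oplus$ is associative on $\mathbf R$.

Theorem C gives a continuous strictly increasing $\varphi$ with

$$\varphi(p\oplus q)=\varphi(p)+\varphi(q).$$

Its range is an interval which is closed under addition and has $0$ in its interior. So it is $\mathbf R$.

2. By (4) and (2), the maps $t\mapsto\lambda t$ and $n_\mu$, where $\lambda,\mu>0$, are increasing automorphisms of $\oplus$. Conjugation by $\varphi$ turns them into multiplications by positive constants. Both groups are transitive on $(0,\infty)$, so each of them yields all positive constants.

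Let $b$ be the composition of the payoff with $\varphi$. From now on we use $b$, and rename the multiples accordingly. It has the form of Proposition 4.2 with $\kappa=1$, so Section 5 applies to it. The pointwise sum of independent $u,u'$ now lies in $V$. By Lemma 5.3 it is the sum of Lemma 5.2:

$$(u+u')w=uw+u'w.$$

3. The same holds for Player 2. Let $w,w'$ be independent, with a dual pair $u,u'$, and write $v(w+w')=N(vw,vw')$. Inserting $v_0=su+tu'$ gives $N(s,t)=s+t$ for $s,t>0$.

Given $v\ne o$, choose $s>|vw|$ and $t>|vw'|$ such that $v_0$ is independent of $v$. This is possible by Lemma 3.5 b). The identity $v(w+w')=vw+vw'$ holds with $v_0$ and with $v+v_0$ in place of $v$. By subtraction it holds for $v$.

4. Let $x,x'\in X$ be independent, with a dual pair $w,w'$, and let $z\in\langle x,x'\rangle\setminus\{x,x'\}$. By Lemma 5.1, $s=zw$ and $t=zw'$ are positive. By Lemma 5.3, $z=sx+tx'$. Applying (I1) at a point where $x$ and $x'$ both have payoff $1$, we get $s+t=1$. By connectedness $s$ takes all values in $(0,1)$. So $\langle x,x'\rangle$ is the straight segment from $x$ to $x'$.

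Independent pairs are dense in $X\times X$ by Lemma 3.5 c), and $X$ is closed in $\mathbf R^Y$. Hence $X$ is convex in $\mathbf R^Y$. The same argument applies to $Y$, and (ii) is proved.

5. Let $b'$ be another bilinear payoff equivalent to $a$. Subtracting a constant, we may assume $b'(o,\cdot)=0$ and $b'(\cdot,o)=0$. Every $b'$-segment lies in the corresponding interval, because cells are $b'$-convex. So it equals that interval whenever the interval is an arc with the same ends.

Let $x,x'$ be independent. Choose $y$ with $xy=x'y>0$, and then $z\in\langle o,x\rangle$ and $z'\in\langle o,x'\rangle$ with $0<zy=z'y<xy$. In either convex structure we have $z=\lambda x$ and $z'=\lambda x'$, where $\lambda\in(0,1)$ may depend on the structure. The segments $\langle x,z'\rangle$ and $\langle x',z\rangle$ meet in exactly one point, namely $\frac{\lambda}{1+\lambda}(x+x')$.

Thus the $b$-midpoint and the $b'$-midpoint of $x,x'$ are parallel to the same strategy. Both tie with $x$ against $y$, so they coincide by Lemma 3.3 c).

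By density and continuity, $b'(\cdot,y)$ is affine for the structure given by $b$, for every $y$. It orders $X$ as $b(\cdot,y)$ does, so $b'(\cdot,y)=c(y)b(\cdot,y)$ with $c(y)>0$ for $y\ne o$. Likewise $b'(x,\cdot)=c'(x)b(x,\cdot)$ for $x\ne o$. Hence $c(y)=c'(x)$ whenever $xy\ne0$. For any $y_1,y_2\ne o$, (P) provides an $x$ with $xy_1\ne0\ne xy_2$. So $c$ is constant. ∎

COROLLARY 6.2. *Let $\Gamma$ be a non-planar game satisfying* (U), (C) *and* (P). *Suppose that finite sets $A\subset X$ and $B\subset Y$ contain a best reply to every strategy of the opponent. Then $\Gamma$ is equivalent to the mixed extension of a matrix game on $A\times B$, where mixed strategies with equal payoff functions are identified.*

PROOF. We use the bilinear payoff with $o=0$ and show that $X=\operatorname{conv}A$. The proof of $Y=\operatorname{conv}B$ is the same.

Let $x\in X$, and let $E\subset\mathbf R^Y$ be the span of $A\cup\{x\}$. The evaluations at the points of $Y$ form a convex subset of the dual of $E$ which contains $0$. If $0$ were not an interior point, there would be a nonzero $e\in E$ with $e\ge0$ on $Y$. A positive multiple of $e$ is a difference of two elements of $X$, so this contradicts (U).

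Hence, if $x\notin\operatorname{conv}A$, some $y$ satisfies $xy>x'y$ for all $x'\in A$. Then $A$ contains no best reply to $y$. ∎

REMARK 6.3. Every matrix game has a subgame with the same value whose mixed extension satisfies (U) after this identification. Keep only the rows and columns which occur in optimal strategies. Each player then has a completely mixed strategy with constant payoff, and this excludes domination.

We now show that the other hypotheses of Theorem 6.1 are needed.

EXAMPLE 6.4 (the plane). Let $X=Y$ be the closed unit disc. For $x=re^{i\theta}$ and $y=\rho e^{i\omega}$ put

$$a(x,y)=r\rho\,k(\theta-\omega),$$

where $k$ has period $2\pi$ and $k(t)=\pi/2-|t|$ for $|t|\le\pi$. Then (U), (C) and (P) hold, but $a$ is not equivalent to a bilinear payoff.

PROOF. We have $k(t+\pi)=-k(t)$. For $0<\delta<\pi$ the ratio $k(t-\delta)/k(t)$ increases strictly from $-\infty$ to $\infty$ on $(-\pi/2,\pi/2)$, as one checks on the linear pieces. Hence, for $y\ne y'$, the function $a(\cdot,y)-a(\cdot,y')$ has the signs of a nonzero linear form. Together with homogeneity this gives (U) and (P).

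It also follows that linearly independent $x,x'$ lie on a curve $r=c/k(\theta-\omega)$, $|\theta-\omega|<\pi/2$. The arc between them stays in the disc and in the cone they span, and every $a(\cdot,y)$ is monotone along it. So every cell containing $x$ and $x'$ contains this arc. For linearly dependent points use the straight segment. This proves (C).

Suppose that $b$ is bilinear and equivalent to $a$, with $b(0,0)=0$. Let $0<t<\pi/2$. Any two points of $\{a=t\}$ are joined within this set by finitely many steps which change only one variable. Indeed, $y$ can be moved to the unit circle, and any two nearby unit vectors have payoff $t$ against a common $x$. Therefore $b=f\circ a$ on $\{0<a<\pi/2\}$, with an increasing $f$.

For $0<\lambda\le1$ the functions $b(\lambda x,\cdot)$ and $b(x,\cdot)$ are affine for the structure given by $b$, and they order $Y$ alike. So they are proportional, which gives $f(t)=Ct^p$ with $C,p>0$.

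For both players take the three vectors of length $1/2$ with arguments $0$ and $\pm\pi\varepsilon/2$. The determinant of the resulting matrix of values of $b$ is a positive multiple of

$$(1-v)(1+v-2u^2),\qquad u=(1-\varepsilon)^p,\quad v=(1-2\varepsilon)^p.$$

The last factor is $2p\varepsilon+O(\varepsilon^2)$, so the determinant is nonzero for small $\varepsilon>0$. Thus the disc would contain a three-dimensional simplex, which is absurd. ∎

EXAMPLE 6.5 (level sets only). Let $X=Y$ be the unit ball of $\mathbf R^3$ and $a(x,y)=(x\cdot y)/(2+x_1y_1)$. All upper and lower level sets, strict or not, are convex in each variable. Condition (P) holds by analyticity. Condition (U) holds because $a$ has the sign of $x\cdot y$ and its nonzero values increase strictly in modulus along rays.

For $x=(1,1,0)/\sqrt2$, the strategies $x$ and $x/2$ have the payoffs $t/(2+s)$ and $t/(4+s)$, where $t$ and $s$ are independent linear forms in $y$. They have the same signs but order $Y$ differently. By Remark 2.1 and Lemma 3.3 b), $a$ is not equivalent to a bilinear payoff.

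EXAMPLE 6.6 (non-strict inequalities only). Let $X=Y=K\cup(-K)$ with $K=[0,1]^3$, and $a(x,y)=x\cdot y$. Then (U) and (P) hold. A non-strict inequality between members of $\mathscr F(X)$ which holds at a point of $K$ and at a point of $-K$ also holds at $0$. So all nonvoid cells defined by non-strict inequalities are connected. But $X$ is three-dimensional and has a cut point, so it is not homeomorphic to a convex set.

EXAMPLE 6.7 (plateaus). Let $Y$ be the unit ball of $\mathbf R^3$, $e=(3,0,0)$, $K=\operatorname{conv}(Y\cup\{e\})$, and $a(x,y)=x\cdot y$ on $K\times Y$. Form $X$ by attaching to $K$ an arc $\{e_\lambda\colon0\le\lambda\le1\}$ at $e_0=e$, with

$$a(e_\lambda,y)=t+\lambda\operatorname{sign}(t)\max\{|t|-2,0\},\qquad t=3y_1.$$

For $|t|>2$ the point $e$ is the only maximizer or the only minimizer of $a(\cdot,y)$ on $K$. So $e_\lambda$ compares with each point of $K\setminus\{e\}$ exactly as $e$ does. It follows that (U) holds and that the cells in $Y$ are convex.

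A cell in $X$ meets $K$ in a convex set and the arc in an interval, and it contains $e$ if it meets both. So (C) holds. Again $X$ has a cut point and is not homeomorphic to a convex set.

QUESTION 6.8. Condition (U) supplies the strategies $o$ on which our whole construction is based. What is the structure of games which satisfy (C) and (P) but have dominated strategies?
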